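\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{standing}{Standing Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bs 1}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\f}{\bs f}
\newcommand{\y}{\bs y}
\newcommand{\Pp}{\Pi_{\parallel}}
\newcommand{\Po}{\Pi_{\perp}}
\newcommand{\sq}{\hfill$\square$}
\newcommand{\bsq}{\hfill$\blacksquare$}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

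\title{A transfer principle from consensus optimization to Estimation Network Design with doubly stochastic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Estimation Network Design (END), each component of the decision vector is stored by its own group of agents and averaged over its own graph. Convergence of END algorithms is usually established by redoing the proofs of their standard, full-copy counterparts. We show that, for doubly stochastic weights, the theorems themselves transfer. Every such END instance embeds in a standard instance on a larger network, which exactly reproduces all runs of algorithms built from gossip steps, coordinatewise maps, and local gradient or proximal steps. The weights may be nonsymmetric, time-varying or random. The embedding preserves joint connectivity and the convexity and smoothness constants, both local and global. It also preserves the contraction factor of every product of weight matrices, up to an arbitrarily small error. Hence, homogeneous bounds that depend on these constants, and not on the number of agents, hold unchanged for END. We prove that enlarging the network is unavoidable. For column-stochastic weights the principle fails as stated, but we recover it at the price of two mixing times per communication step.
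\end{abstract}

\section{Introduction}
In many optimization problems over networks, the cost of each agent involves only a few components of a large decision vector. Standard consensus methods \cite{NO15,NOS17,ABC} nevertheless require every agent to store and transmit the whole vector. Dual methods that confine each component to a cluster of agents were proposed in \cite{Mota,AYS}. Estimation Network Design (END), introduced by Bianchi and Grammatico \cite{END,ENDopt}, makes this idea independent of the algorithm: each component receives its own graph and its own weight matrix.

Writing down the END version of a standard method is easy, as one replaces $W\otimes I$ with a block-diagonal matrix. Whether the result converges is a separate question. In \cite{ENDopt}, it is answered for ADMM through a reformulation, and for the ABC method \cite{ABC} and Push-sum DGD \cite{NO15} by adapting the original proofs. Chezhegov et al.\ \cite{Chez} obtain accelerated methods through a generalized Laplacian matrix. These works suggest that standard convergence results should carry over to END in general. However, END instances form a strictly larger class, and a standard theorem says nothing about them as it stands. In fact, for each $N$, some algorithm converges on a whole class of standard instances with at most $N$ agents, yet diverges on a two-agent END instance with the same constants (Proposition~\ref{prop:size}).

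\emph{Contributions:} We prove that the two classes have the same worst case once the number of agents is left free.
\begin{itemize}
\item[(i)] \emph{Lifting.} Every END instance with doubly stochastic weights is simulated exactly by a finite standard instance with nonnegative doubly stochastic weights, the same curvature constants and arbitrarily close mixing constants (Theorem~\ref{th:lift}). One lifted instance serves all the algorithms in Definition~\ref{def:alg}, including nonlinear ones.
\item[(ii)] \emph{Transfer.} A homogeneous guarantee under the usual hypotheses, listed in Corollary~\ref{cor:transfer}, holds for all such END instances if and only if it holds for all standard ones. Only the statement of the standard result is used. As an example, we obtain accelerated rates for END over time-varying, jointly connected designs (Section~\ref{sec:app}).
\item[(iii)] \emph{Directed networks.} With column-stochastic weights, the equivalence is false (Example~\ref{ex:col}). Given a bound on the mixing time, however, two push-sum windows realize an exactly doubly stochastic step, to which (ii) applies (Theorem~\ref{th:dir}).
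\end{itemize}

Simulating one network by a larger one is a classical device for anonymous networks \cite{Angluin}. There, a large network imitates a small one node by node. Here, each lifted agent imitates the entire END network. Colla and Hendrickx \cite{CH} relax $W\otimes I$ to a general symmetric operator in order to bound the performance of standard methods, and they symmetrize worst cases over the agents. We need the opposite direction, from non-Kronecker weights back to a standard network. The main difficulty is to do this with nonnegative weights, for arbitrarily long products of noncommuting matrices, and without losing the properties of the global cost. We use random walks on multislices. Their analysis by separating low and high levels follows \cite{BKLM,ABSS}; we prove the estimates that we need directly.

\subsection{Background and notation}
\subsubsection{Basic notation}
We write $[D]=\{1,\dots,D\}$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. In dimension $n$, $J=\one\one^\top/n$. Doubly stochastic and column-stochastic matrices are always nonnegative. For doubly stochastic $W$, $\sigma(W)=\|W-J\|$. A function $g$ has \emph{curvature in $[\mu,L]$} if $g-\frac\mu2\|\cdot\|^2$ is convex and $\frac L2\|\cdot\|^2-g$ is real-valued and convex. The first condition is dropped if $\mu=-\infty$, the second if $L=\infty$. The symbol $\partial g$ denotes the gradient of a differentiable function or the subdifferential of a convex one.

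\subsubsection{Graph theory}
The graph of a nonnegative matrix $W$ has an edge $(j,i)$ if and only if $W_{ij}>0$. A sequence $(W^k)_{k\ge0}$ is \emph{$Q$-strongly connected} if the graph of $\sum_{t=kQ}^{(k+1)Q-1}W^t$ is strongly connected for all $k$.

\section{END for distributed optimization}
We recall the setup of \cite{ENDopt}. The agents $i\in[N]$ solve
\begin{equation}\label{eq:do}
f^\star=\inf_y f(y),\qquad f(y)=\textstyle\sum_{i\in[N]}f_i(y),
\end{equation}
where $y=\col((y_p)_{p\in[P]})$ and $y_p\in\R^{n_p}$. An \emph{END instance} consists of the costs and, for each $p$, of:
\begin{enumerate}
\item a set $\mc V_p\subseteq[N]$ of $N_p\ge1$ agents, containing all those whose cost depends on $y_p$; each $i\in\mc V_p$ keeps an estimate $\y_{i,p}\in\R^{n_p}$;
\item weight matrices $(W_p^k)_{k\ge0}$ indexed by $\mc V_p$, whose graphs (the design graphs) are subgraphs of the communication network.
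\end{enumerate}
All the estimates are stacked in $\y\in\R^{n_{\y}}$, where $n_{\y}=\sum_pN_pn_p$. Those of agent $i$ form $\tilde\y_i$. Let
\[
\f(\y)=\textstyle\sum_if_i(\tilde\y_i),\qquad \W^k=\diag((W_p^k\otimes I_{n_p})_p).
\]
The consensus space $\mc C$ consists of the vectors $\mc C(y)=\col((\one_{N_p}\otimes y_p)_p)$. The projections onto $\mc C$ and $\mc C^\perp$ are $\Pp$ and $\Po$. We set $\sigma(\W)=\|\W-\Pp\|=\max_p\sigma(W_p)$. A \emph{solution} is a vector $\y\in\mc C$ with $\f(\y)=f^\star$. An instance is \emph{standard} if $\mc V_p=[N]$ and $W_p^k=W^k$ for all $p$ and $k$.

\begin{standing}\label{asm:cost}
Each $f_i$ is proper and closed, and $f^\star$ is finite. The function $\f$ has curvature in $[\mu,L]$, and its restriction to $\mc C$ has curvature in $[\mu_{\rm g},L_{\rm g}]\subseteq[\mu,L]$. \sq
\end{standing}

The bounds may be infinite, so neither convexity nor smoothness is imposed. We call the two intervals the \emph{local} and \emph{global} curvature. In a standard instance they refer to each $f_i$ and to $\frac1N\sum_if_i$, respectively. The distinction matters for END: an agent that only relays $y_p$ has a cost that is flat in $\y_{i,p}$, so strong convexity often holds only globally.

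\begin{assumption}\label{asm:ds}
Every $W_p^k$ is doubly stochastic. \sq
\end{assumption}

\subsection{Algorithms and guarantees}
\begin{definition}\label{def:alg}
An \emph{algorithm} is a sequence of instructions. Each one creates a variable $\bs v\in\R^{n_{\y}}$ from earlier variables $\bs u,\bs u^1,\dots,\bs u^r$ in one of the following ways.
\begin{itemize}
\item[(i)] \emph{Input:} $\bs v$ is an arbitrary vector.
\item[(ii)] \emph{Local map:} $\bs v=\phi(\bs u^1,\dots,\bs u^r)$, where $\phi:\R^r\to\R$ is applied coordinatewise.
\item[(iii)] \emph{Gossip:} for a given $k$ and a map $\phi:\R^{2r}\to\R$ applied coordinatewise,
\[
\bs v_{i,p}=\sum_{j\in\mc V_p}[W_p^k]_{ij}\,\phi\big((\bs u^l_{i,p})_{l\le r},(\bs u^l_{j,p})_{l\le r}\big).
\]
\item[(iv)] \emph{Oracle:} $\bs v\in\partial\f(\bs u)$, or $\bs v$ minimizes $\f+\frac\beta2\|\cdot\|^2-\langle\bs u,\cdot\rangle$ for a given $\beta\ge0$.
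\item[(v)] \emph{Averaging:} $\bs v=\Pp\bs u$.
\end{itemize}
A \emph{run} on an instance is any sequence $(\bs v^s)_s$ that complies with the instructions. \sq
\end{definition}

Inputs model initial conditions, perturbations and reference points. Instruction (iii) includes $\bs v=\W^k\bs u$, and (iv) includes proximal and dual steps. Instruction (v) is not distributed and serves to measure performance. The class contains DGD, EXTRA, NIDS and gradient tracking, together with their variants that use momentum, Chebyshev acceleration, local steps, coordinatewise quantization or sign feedback. The END version of a standard algorithm is the same list of instructions, executed on an END instance.

\begin{definition}\label{def:guar}
The \emph{record} of a run is the family of numbers
\[
\langle\bs v^s,\bs v^t\rangle,\qquad\f(\bs v^s),\qquad f^\star,\qquad n_{\y}.
\]
A \emph{homogeneous guarantee} is a property of the record (of its law, for random runs) that is unaffected when the whole record is multiplied by a positive constant. \sq
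\end{definition}

An example is: ``if $\y^0\in\mc C$ and $\y^\star$ is a solution, then
\[
\f(\Pp\y^k)-f^\star\le\beta_k\|\y^0-\y^\star\|^2+\beta'_k\|\nabla\f(\y^\star)\|^2
\]
for all $k$''. Rates for the distance to a solution, for the consensus error, and for the stationarity measure $\|\Pp\nabla\f(\Pp\y^k)\|^2$ are expressed in the same way.

\section{The transfer principle}
\subsection{The lifted network}\label{sec:lift}
Let Assumption~\ref{asm:ds} hold and fix an integer $R\ge1$. A lifted agent holds $R$ replicas of every END estimate. Different lifted agents arrange the replicas in different orders, so they agree exactly when the END estimates are in consensus.

\emph{Agents.} Let $D_p=RN_p$. Let $\Omega_p$ be the set of maps $a_p:[D_p]\to\mc V_p$ that take each value exactly $R$ times (a balanced multislice). The lifted agents are the tuples $a=(a_p)_p\in\Omega=\prod_p\Omega_p$, and $\hat N=|\Omega|$. Their common decision variable is $x\in\R^{Rn_{\y}}$, with blocks $x_{p,u}\in\R^{n_p}$ for $p\in[P]$ and $u\in[D_p]$. Define
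\begin{equation}\label{eq:U}
(U_a\y)_{p,u}=\y_{a_p(u),p},\qquad\U\y=\col((U_a\y)_{a\in\Omega}).
\end{equation}
Note that $U_a^\top U_a=RI$.

\emph{Costs.} With $c=\max\{\mu_{\rm g},0\}$, let
\begin{equation}\label{eq:fhat}
\hat f_a(x)=R\,\f\big(\tfrac1RU_a^\top x\big)+\tfrac c2\big\|x-\tfrac1RU_aU_a^\top x\big\|^2.
\end{equation}

\emph{Weights.} Fix $p$ and let $n=N_p$. The \emph{type} of a pair $a,b\in\Omega_p$ is the matrix $T$ with
\[
T_{ij}=\tfrac1R\,|\{u: a(u)=i,\ b(u)=j\}|.
\]
The types are exactly the doubly stochastic matrices with entries in $\frac1R\mathbb Z$. Let $K_T$ be the transition matrix that moves from $a$ to a uniformly random $b$ such that $(a,b)$ has type $T$. There are $R!^n/\prod_{i,j}(RT_{ij})!$ such $b$. Hence $K_T^\top=K_{T^\top}$, and $K_T$ is doubly stochastic.

Let $W$ be doubly stochastic on $\mc V_p$, with smallest positive entry $w$. Consider the laws on permutation matrices that have mean $W$ and give probability at least $w/(2\,n!)$ to every permutation matrix supported within the support of $W$. Such laws exist: subtract from $W$ the average of these matrices multiplied by $w/2$, and apply Birkhoff's theorem to the remainder. Choose the law whose probability vector has least Euclidean norm. This choice is unique, measurable in $W$, and commutes with transposition. With $\Sigma_1,\dots,\Sigma_R$ drawn independently from it, define
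\begin{equation}\label{eq:What}
\hat W=\E K_T,\qquad T=\tfrac1R(\Sigma_1+\dots+\Sigma_R).
\end{equation}
The \emph{lifted instance} is the standard instance with agents $\Omega$, costs \eqref{eq:fhat}, and doubly stochastic weights $\hat W^k=\bigotimes_p\hat W^k_p$. It is a tool for the analysis and is never implemented.

\begin{example}[The role of $R$]
Let $\mc V_1=\{1,2\}$, $\mc V_2=\{2,3\}$ and $R=1$. There are four lifted agents, each holding the four estimates in some order, and $\hat W=W_1\otimes W_2$. Thus $\sigma(\hat W)=\sigma(\W)$. In general, $R=1$ is not enough. If $N_p=3$ and $W_p=(I+\Sigma)/2$ for a cyclic permutation $\Sigma$, then the lifted weights never change the parity of an arrangement, and the lifted graph is disconnected. \sq
\end{example}

We can now state the main result (the longer proofs are in the appendix).

\begin{theorem}\label{th:lift}
Let Assumption~\ref{asm:ds} hold and let $\varepsilon>0$. For every sufficiently large $R$, the lifted instance has the following properties.
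\begin{itemize}
\item[(a)] \emph{Runs.} If $(\bs v^s)_s$ is a run of any algorithm on the END instance, then $(\U\bs v^s)_s$ is a run of the same algorithm on the lifted instance. Its record is $R\hat N$ times the original one. Moreover, $\y$ is a solution if and only if $\U\y$ is.
\item[(b)] \emph{Costs.} The local curvature is in $[\mu,L]$ and the global curvature is in $[\mu_{\rm g},L_{\rm g}]$. Differentiability is preserved. If each $f_i$ is $G_i$-Lipschitz, then each $\hat f_a$ is $\hat G$-Lipschitz, with $\hat G^2=R\sum_iG_i^2$.
\item[(c)] \emph{Graphs.} If $\W^k$ is symmetric, or has positive diagonal, then the same holds for $\hat W^k$. If the positive entries of $(\W^k)_k$ are bounded away from zero, so are those of $(\hat W^k)_k$. If the diagonals are positive and each $(W_p^k)_k$ is $Q$-strongly connected, so is $(\hat W^k)_k$.
\item[(d)] \emph{Mixing.} For all $l\ge k$, the products $\M=\W^l\cdots\W^k$ and $\hat M=\hat W^l\cdots\hat W^k$ satisfy
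\[
\sigma(\M)^2\le\sigma(\hat M)^2\le\sigma(\M)^2+\varepsilon.
\]
More generally, for random weights with any joint law,
\begin{equation}\label{eq:mix}
0\le\sigma(\E\hat M^\top\hat M)-\sigma(\E\M^\top\M)\le\varepsilon.
\end{equation}
\item[(e)] \emph{Smallest eigenvalue.} If $\W^k=\W$ is constant and symmetric, with $\sigma(\W)<1$, then
\[
\lambda_{\min}(\hat W)\ge\min\{\lambda_{\min}(\W),0\}-\varepsilon.
\]
\end{itemize}
Properties (a)--(c) hold for all $R\ge2$. The threshold on $R$ in (d) depends only on $\varepsilon$ and $(N_p)_p$. In (e) it also depends on $\sigma(\W)$. \sq
\end{theorem}

\subsection{From standard theorems to END theorems}
\begin{corollary}\label{cor:transfer}
Fix an algorithm and a homogeneous guarantee. Consider the instances that satisfy Assumption~\ref{asm:ds} and any chosen subset of the following hypotheses:
\begin{itemize}
\item[(i)] given bounds on the local and global curvature; differentiable costs; Lipschitz costs; existence of a solution;
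\item[(ii)] weights that are constant, or symmetric, or i.i.d.\ over time; positive weights bounded away from zero; positive diagonals, possibly together with $Q$-strong connectivity of each $(W_p^k)_k$;
\item[(iii)] $\sup_k\sigma(\W^{k+Q-1}\cdots\W^k)<\bar\sigma$, or the analogous strict bound on the mean-square factor in \eqref{eq:mix};
\item[(iv)] constant symmetric weights with $\sigma(\W)<1$ and $\lambda_{\min}(\W)>-\ell$, for a given $\ell>0$.
\end{itemize}
The guarantee holds for all runs on all such END instances if and only if it holds for all runs on all such standard instances, of every size and dimension. The same equivalence holds for statements in which the step sizes and constants may depend on the instance. \sq
\end{corollary}

\begin{proof}
Standard instances are END instances. Conversely, lift an END instance, with $\varepsilon$ so small that the strict inequalities in (iii) and (iv) persist. By Theorem~\ref{th:lift}, the lifted instance satisfies the chosen hypotheses. The guarantee then holds for the lifted run, and by (a) for the original run. The lift does not depend on the algorithm, so any step sizes and constants that work for it also work for the END instance.
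\end{proof}

In particular, asymptotic convergence, the order of a rate, and linear convergence for small step sizes all transfer, however their constants depend on the network. Explicit bounds that are independent of size and dimension transfer with the same constants. By (b), the quantity $\sum_iG_i^2$ scales like the record and may be added to it. Results for positive semidefinite weights apply to the algorithm run with $(I+\W^k)/2$.

The corollary has limits. Definition~\ref{def:alg} excludes operations that use the identity of an agent or the norm of its local vector, such as line searches. The lift does not preserve independence of the gradient noise across agents, nor uniform bounds on $\|\nabla f_i-\nabla f_j\|$. Finally, a bound that depends on $N$ is inherited only with the much larger $\hat N$. This last restriction is inherent.

\begin{proposition}\label{prop:size}
Consider instances with local curvature in $[1,2]$ and constant, symmetric, doubly stochastic weights with positive diagonal and $\sigma(\W)<\frac12$. For every $N\ge2$, there is an algorithm whose output converges to the solution in every run on every such standard instance with at most $N$ agents, but is unbounded in a run on such an END instance with two agents. \sq
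\end{proposition}

\subsection{Column-stochastic weights}\label{sec:dir}
On time-varying directed networks, the agents can typically build only column-stochastic weights. Corollary~\ref{cor:transfer} does not extend to them as stated.

\begin{example}\label{ex:col}
Let $\bs q=\W\one$, and let $\odot$ be the coordinatewise product. In a standard instance, all the coordinates of $\bs q$ held by one agent are equal. Hence convex differentiable costs satisfy the homogeneous guarantee
\[
\langle\bs q\odot\y,\nabla\f(\y)-\nabla\f(\bs0)\rangle\ge0.
\]
Now take two agents and two scalar components. Let $W_1=J$, and let both columns of $W_2$ be $(\frac14,\frac34)^\top$. For $f_1(y)=\frac12(y_1+y_2)^2$, $f_2=0$ and $\tilde\y_1=(-2,3)$, the left-hand side is $-\frac12$. \sq
\end{example}

We restore the principle by changing how a gossip step is executed. We work under the network assumptions of \cite[Th.~2]{ENDopt}.

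\begin{assumption}\label{asm:col}
For each $p$, the available weights $(C_p^k)_k$ on $\mc V_p$ are column-stochastic and $Q$-strongly connected. They have positive diagonals, and their positive entries are at least $\nu>0$. \sq
\end{assumption}

Call $H$ a \emph{mixing time} if, for all $p$ and $k$, the product $\Phi=C_p^{k+H-1}\cdots C_p^k$ satisfies
\begin{equation}\label{eq:H}
\left|\frac{\Phi_{ij}}{(\Phi\one)_i}-\frac1{N_p}\right|\le\frac1{8N_p^2}\qquad\forall i,j\in\mc V_p.
\end{equation}
Let $\Phi$ and $\Phi'$ be the products over two consecutive windows of $H$ rounds. To mix a vector $u\in\R^{\mc V_p}$, the agents compute
\begin{equation}\label{eq:emul}
w=\diag(\Phi\one)^{-1}\Phi u,\qquad v=w+\Phi'(u-w).
\end{equation}
The first window is the push-sum protocol \cite{KDG}. The second one redistributes the residual $u-w$, which restores the sum exactly.

\begin{theorem}\label{th:dir}
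Under Assumption~\ref{asm:col}, a finite mixing time exists. For every mixing time $H$, the map $u\mapsto v$ in \eqref{eq:emul} is given by a doubly stochastic matrix $W$ with positive entries and $\sigma(W)\le\frac38$. \sq
\end{theorem}

Several variables can be mixed in the same two windows, and only the agents in $\mc V_p$ handle component $p$. Consider any algorithm that uses each $\W^k$ in a single exchange. If $H$ is known, it can be executed under Assumption~\ref{asm:col} with $2H$ rounds per exchange, and Corollary~\ref{cor:transfer} applies to the resulting time-varying weights.

\section{Illustrative application}\label{sec:app}
\subsubsection{Acceleration over time-varying designs}
The END version of the accelerated gradient tracking method of Li and Lin \cite{LL} reads
\begin{equation}\label{eq:acc}
\begin{aligned}
\y^k&=\theta_k\bs z^k+(1-\theta_k)\bs x^k,\\
\bs s^k&=\W^k\bs s^{k-1}+\nabla\f(\y^k)-\nabla\f(\y^{k-1}),\\
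\bs z^{k+1}&=\frac{\W^k(\mu\alpha\y^k+\theta_k\bs z^k)-\alpha\bs s^k}{\theta_k+\mu\alpha},\\
\bs x^{k+1}&=\theta_k\bs z^{k+1}+(1-\theta_k)\W^k\bs x^k,
\end{aligned}
\end{equation}
with $\bs x^0=\y^0=\bs z^0\in\mc C$ and $\bs s^0=\nabla\f(\y^0)$. We use the merit function
\[
\mathfrak M^k=\max\big\{\f(\Pp\bs x^{k+1})-f^\star,\ \tfrac{2L}9\|\Po\bs x^k\|^2\big\}.
\]

\begin{corollary}\label{cor:acc}
Let Assumption~\ref{asm:ds} hold, with positive diagonals and $\sigma=\sup_k\sigma(\W^{k+Q-1}\cdots\W^k)<1$. Let $\mu\ge0$ and $0<L<\infty$, and let $\y^\star$ be a solution. For all positive multiples $k$ of $Q$, the following hold.
\begin{itemize}
\item[(i)] If $\mu=0$, $0<\alpha<\frac{(1-\sigma)^4}{21675LQ^4}$, $\theta_0=1$, and $\theta_t>0$ solves $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$ for all $t\ge1$, then
\[
\mathfrak M^k\le\frac{\frac2\alpha\|\bs z^0-\y^\star\|^2+\frac{1-\sigma}{5LQ}\max_{r\le Q}\|\Po\bs s^r\|^2}{(k+1)^2}.
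\]
\item[(ii)] If $\mu>0$, $0<\alpha<\frac{(1-\sigma)^3}{4244LQ^3}$ and $\theta_t\equiv\sqrt{\mu\alpha}/2$, then $\mathfrak M^k=\mc O((1-\sqrt{\mu\alpha}/2)^k)$. \sq
\end{itemize}
\end{corollary}

\begin{proof}
For standard instances, these are \cite[Th.~1, Th.~2]{LL}, multiplied by the number of agents. By Theorem~\ref{th:lift}(d), the lifted instance has a factor $\hat\sigma\ge\sigma$, so close to $\sigma$ that $\alpha$ remains admissible. Apply the standard bounds to the lifted run, use $1-\hat\sigma\le1-\sigma$, and divide by $R\hat N$.
\end{proof}

Neither the step sizes nor the rates involve $N$, $P$ or the sparsity pattern, except through $\mu$, $L$, $Q$ and $\sigma$.

\subsubsection{Regression over a directed sensor network}
The least-squares problem in \cite[Sec.~IV]{ENDopt} has smooth convex costs and a directed network. It is solved there by Push-sum DGD with vanishing step sizes. Execute instead \eqref{eq:acc} through \eqref{eq:emul}, with the same sets $\mc V_p$. Corollary~\ref{cor:acc} applies with $Q=1$ and $\sigma\le\frac38$, and gives an error $\mc O(H^2/t^2)$ after $t$ communication rounds. If a ridge term $\frac\eta2\|y\|^2$ is added and split evenly among the copies, then $\mu=\eta/\max_pN_p$ is admissible, and the error bound is halved every $\mc O(H\sqrt{L/\mu})$ rounds. Both statements hold on any time-varying network that satisfies Assumption~\ref{asm:col}.

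\section{Conclusion}
With doubly stochastic weights, an END run is a standard run on a larger network, with the same curvature and nearly the same mixing constants. Homogeneous guarantees under the hypotheses of Corollary~\ref{cor:transfer} therefore need no separate proof for END. The principle fails at fixed network size and for column-stochastic weights, and in the latter case a two-window protocol restores it. It remains open whether bounds with linear speedup under independent gradient noise can be transferred in a similar way.

\section*{Appendix}
\setcounter{subsection}{0}
For $a\in\Omega_p$, let $a^{uv}$ be obtained by exchanging the values at positions $u$ and $v$. Two pairs have the same type if and only if they differ by a common permutation of the positions. Thus each $K_T$ commutes with these permutations. Under $K_T(a,\cdot)$, the restrictions of $b$ to the fibers $a^{-1}(i)$ are independent. On fiber $i$, $b$ is a uniformly random arrangement of $R$ values, of which $RT_{ij}$ equal $j$. Since $\E T=W$ in \eqref{eq:What},
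\begin{equation}\label{eq:marg}
\textstyle\sum_{b:\,b(u)=j}\hat W_{ab}=W_{a(u),j}.
\end{equation}
By construction, the lift of $W^\top$ is $\hat W^\top$.

\subsection{Proof of Theorem~\ref{th:lift}(a)--(c)}
\emph{Costs.} Since $f^\star$ is finite, $L_{\rm g}\ge0$, so $c\in[\mu_{\rm g},L_{\rm g}]$. Write $x=U_a\bs w_a+r_a$, with $\bs w_a=\frac1RU_a^\top x$ and $U_a^\top r_a=0$. For $t\in\R$, let $\f_t=\f-\frac t2\|\cdot\|^2$. Then
\begin{equation}\label{eq:split}
\hat f_a(x)-\tfrac t2\|x\|^2=R\f_t(\bs w_a)+\tfrac{c-t}2\|r_a\|^2.
\end{equation}
Both $\bs w_a$ and $r_a$ are linear in $x$. Taking $t=\mu$ and $t=L$, when finite, gives the local curvature. Properness, closedness and differentiability are clearly preserved. If the costs are Lipschitz, then $\mu_{\rm g}\le0$ and $c=0$. In this case $\f$ has Lipschitz constant $(\sum_iG_i^2)^{1/2}$ and $\|\frac1RU_a^\top\|=R^{-1/2}$, which gives $\hat G$.

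For the global cost, draw $a$ uniformly from $\Omega$. The block $(\bs w_a)_{i,p}$ is the average of $x_{p,u}$ over $u\in a_p^{-1}(i)$. For fixed $i$, these fibers are uniformly random $R$-subsets of $[D_p]$, independent across $p$. Let $Y_p(x)$ be the average of $x_{p,u}$ over a uniformly random $R$-subset, drawn independently for each $p$. The blocks of $\bs w_a$ that belong to agent $i$ have the same joint law as the corresponding blocks of $Y(x)$. Since $\f_t$ is a sum over the agents, $\E\f_t(\bs w_a)=\E\f_t(\mc C(Y(x)))$. Hence $\bar f=\frac1{\hat N}\sum_a\hat f_a$ satisfies
\begin{equation}\label{eq:global}
\bar f(x)-\tfrac t2\|x\|^2=R\,\E\f_t(\mc C(Y(x)))+\tfrac{c-t}2\,\E\|r_a\|^2.
\end{equation}
The right-hand side evaluates $\f$ only on $\mc C$, and $Y(x)$ is linear in $x$. Taking $t=\mu_{\rm g}$ and $t=L_{\rm g}$, when finite, completes (b).

\emph{Runs.} With $t=0$, \eqref{eq:global} gives $\bar f\ge Rf^\star$. The point $U_a\mc C(y)$ does not depend on $a$, and $\bar f$ equals $Rf(y)$ there. So the lifted optimal value is $R\hat Nf^\star$. Moreover, $\U^\top\U=R\hat NI$ and $\sum_a\hat f_a(U_a\y)=R\hat N\f(\y)$, and the lifted stacked dimension is $R\hat Nn_{\y}$. Thus the record is multiplied by $R\hat N$.

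We check that $\U$ respects each instruction. Inputs are unconstrained. Local maps commute with $U_a$, which only copies coordinates. In a lifted gossip step, the summand for block $(p,u)$ of agent $a$ depends on the neighbor $b$ only through $b_p(u)$. By \eqref{eq:marg}, the sum equals $\bs v_{a_p(u),p}$, as required. For the oracle, \eqref{eq:split} gives $\partial\hat f_a(U_a\bs u)=U_a\partial\f(\bs u)$, and
\begin{multline*}
\hat f_a(x)+\tfrac\beta2\|x\|^2-\langle U_a\bs u,x\rangle\\
=R\big(\f(\bs w_a)+\tfrac\beta2\|\bs w_a\|^2-\langle\bs u,\bs w_a\rangle\big)+\tfrac{c+\beta}2\|r_a\|^2
\end{multline*}
is minimized at $x=U_a\bs v$. Finally, $a_p(u)$ is uniform on $\mc V_p$ for uniform $a$, so $\frac1{\hat N}\sum_bU_b=U_a\Pp$ for every $a$. This covers averaging. It also shows that $\U\y$ is in consensus if and only if $\y\in\mc C$, which gives the claim on solutions and proves (a).

\emph{Graphs.} Symmetry is preserved because lifting commutes with transposition. Fix $p$. For any type $T$, the integer matrix $RT$ is a sum of $R$ permutation matrices, by K\"onig's theorem. Hence every type supported within the support of $W$ has probability at least $(w/(2\,n!))^R$ in \eqref{eq:What}, and no other type occurs. Therefore
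\begin{equation}\label{eq:supp}
\hat W_{ab}>0\iff W_{a(u),b(u)}>0\ \text{ for all }u,
\end{equation}
and the positive entries are at least $(w/(2\,n!))^R/|\Omega_p|$. The claims on diagonals and on positive entries follow, also for the Kronecker product.

For connectivity, consider one block of $Q$ steps. The average of the lifted weights over the block is doubly stochastic, so it suffices to prove that its graph is weakly connected. Since the diagonals are positive, we may move one component at a time.

Let $W=W_p^k$ belong to the block, let $W_{ij}>0$ with $i\ne j$, and let $a(u)=i$, $a(v)=j$. By Birkhoff's theorem, there is a permutation $\pi$ with $\pi(i)=j$ and $W_{l,\pi(l)}>0$ for all $l$. Pick one position $v_l$ in each fiber $a^{-1}(l)$, with $v_j=v$ and $v_i\ne u$; this is possible since $R\ge2$. Define $a'(v_l)=\pi^{-1}(l)$, and $a'=a$ elsewhere. Then $a'\in\Omega_p$ and $a'(u)=a'(v)=i$. By \eqref{eq:supp}, $a'$ is adjacent to both $a$ and $a^{uv}$. So we can exchange any two positions assigned to agents that are adjacent in the union graph. That graph is connected, and the transpositions along the edges of a connected graph generate all permutations. These exchanges therefore connect $\Omega_p$. \bsq

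\subsection{Proof of Theorem~\ref{th:lift}(d)--(e)}
The next two lemmas concern one component; we write $n=N_p$ and $D=nR$. The first shows that a product of lifts has a concentrated type, regardless of its length.

\begin{lemma}\label{lem:conc}
For any doubly stochastic $W_1,\dots,W_t$, there is a random type $S$ such that $\hat W_1\cdots\hat W_t=\E K_S$, with $\E S=W_1\cdots W_t$ and $\E\|S-\E S\|_F^2\le2n^2/R$. \sq
\end{lemma}

\begin{proof}
Run the Markov chain $a_0,\dots,a_t$ with transition matrices $\hat W_1,\dots,\hat W_t$, and let $S$ be the type of $(a_0,a_t)$. By permutation invariance, the law of $S$ does not depend on $a_0$, and $a_t$ is uniform given $a_0$ and $S$. This proves the first identity.

Fix $a_0$ and $i$. Let $x_s^\top$ be row $i$ of the type of $(a_0,a_s)$, which is a probability vector. For $z\in\R^n$,
\[
x_s^\top z=\tfrac1R\textstyle\sum_{u\in a_0^{-1}(i)}z_{a_s(u)}.
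\]
Condition on the past and on the type $T$ drawn at step $s$. The terms with $a_{s-1}(u)=j$ form a sample without replacement, of size $R\,x_{s-1,j}\le R$, from a population described by row $j$ of $T$. The samples are independent across $j$. The variance of a sample sum is at most the sample size times the population variance. So the conditional mean of $x_s^\top z$ is $x_{s-1}^\top Tz$, and its conditional variance is at most
\[
\tfrac1R\textstyle\sum_j\big(\sum_lT_{jl}z_l^2-(Tz)_j^2\big)=\tfrac1R(\|z\|^2-\|Tz\|^2).
\]
By Jensen's inequality, the average of this over $T$ is at most $\frac1R(\|z\|^2-\|W_sz\|^2)$. Since $\|x_{s-1}\|\le1$, the variance of $x_{s-1}^\top Tz$ over $T$ is at most
\[
\tfrac1R\E\|(\Sigma_1-W_s)z\|^2=\tfrac1R(\|z\|^2-\|W_sz\|^2).
\]
Now let $z_t=z$ and $z_{s-1}=W_sz_s$. Then $(x_s^\top z_s)_s$ is a martingale, whose increment at step $s$ has variance at most $\frac2R(\|z_s\|^2-\|z_{s-1}\|^2)$. The sum telescopes, so $\Var(x_t^\top z)\le2\|z\|^2/R$. Letting $i$ range over the rows and $z$ over the coordinate vectors gives both the mean of $S$ and the bound.
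\end{proof}

We use three facts on the symmetric group $\mathfrak S_D$. Its irreducible representations are indexed by the partitions $\xi_1\ge\xi_2\ge\cdots$ of $D$; we call $D-\xi_1$ the \emph{level}.
\begin{itemize}
\item[(F1)] The operator $\Delta=\sum_{u<v}(I-(u\,v))$ acts on the representation $\xi$ as the scalar $\binom D2-\frac12\sum_j\xi_j(\xi_j-2j+1)$ \cite{DS}. This is at least $D(D-\xi_1)/2$.
\item[(F2)] A representation of level at most $d\le D$ contains a nonzero vector fixed by all permutations of $\{d+1,\dots,D\}$, by the branching rule \cite[Sec.~2.8]{Sagan}.
\item[(F3)] These representations can be realized over $\R$, and the irreducible representations of a product of symmetric groups are their tensor products \cite{Sagan}.
\end{itemize}
We let $\mathfrak S_D$ act on functions on $\Omega_p$ by permuting positions, and we use the inner product of the uniform probability measure. Each $K_T$ commutes with $\Delta$.

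\begin{lemma}\label{lem:high}
Let $\mc E$ be an eigenspace of $\Delta$ with eigenvalue $\kappa\ge Dd/2$, where $d\ge1$. If $\sigma(T)^2\le\frac1{2n}$, then $\|K_T\psi\|\le8nd^{-1/2}\|\psi\|$ for all $\psi\in\mc E$. \sq
\end{lemma}

\begin{proof}
Define the weighted Laplacian
\[
\Delta_T\varphi(a)=\textstyle\sum_{u<v}[TT^\top]_{a(u),a(v)}\big(\varphi(a)-\varphi(a^{uv})\big).
\]
The entries of $TT^\top=J+(T-J)(T-J)^\top$ are at least $\frac1{2n}$, so $\Delta_T\succeq\frac1{2n}\Delta$. Moreover, $\Delta_T$ commutes with $\mathfrak S_D$, hence it preserves $\mc E$. Thus there is $\varphi\in\mc E$ with
\begin{equation}\label{eq:inv}
\Delta_T\varphi=K_T\psi,\qquad\|\varphi\|\le\tfrac{2n}\kappa\|K_T\psi\|.
\end{equation}
Draw $(a,b)$ uniformly among the pairs of type $T$. Let
\[
\delta_{uv}=\varphi(a)-\varphi(a^{uv}),\qquad Z=\textstyle\sum_{u<v:\ b(u)=b(v)}\delta_{uv}.
\]
If $a(u)=a(v)$, then $\delta_{uv}=0$. Otherwise, $b(u)$ and $b(v)$ are independent given $a$, and they coincide with probability $[TT^\top]_{a(u),a(v)}$. Hence $\E[Z\mid a]=\Delta_T\varphi(a)$.

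The map $(a,b)\mapsto(a^{uv},b^{uv})$ preserves the law of the pair. On the event $b(u)=b(v)$, it fixes $b$ and changes the sign of $\delta_{uv}$. Therefore $\E[\psi(b)Z]=0$, and
\begin{equation}\label{eq:cs}
\begin{aligned}
\|K_T\psi\|^2&=\E\big[\psi(b)(\E[Z\mid a]-Z)\big]\\
&\le\|\psi\|\,\big(\E\Var(Z\mid a)\big)^{1/2}.
\end{aligned}
\end{equation}
Given $a$, the map $b$ results from independent uniform permutations within the $n$ fibers. By (F1), applied to $\mathfrak S_R$, the sum of the operators $\Delta$ of these fibers has spectral gap at least $R/2$. The Poincar\'e inequality gives
\[
\Var(Z\mid a)\le\frac1R\sum_{\substack{u<u'\\a(u)=a(u')}}\E\big[(Z(b)-Z(b^{uu'}))^2\mid a\big].
\]
Each difference is at most $\sum_v(|\delta_{uv}|+|\delta_{u'v}|)$ in absolute value, so its square is at most $2D\sum_v(\delta_{uv}^2+\delta_{u'v}^2)$. Each position belongs to $R-1$ pairs. Thus
\[
\E\Var(Z\mid a)\le2D\,\E\textstyle\sum_{u,v}\delta_{uv}^2=8D\langle\varphi,\Delta\varphi\rangle=8D\kappa\|\varphi\|^2.
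\]
Together with \eqref{eq:inv} and \eqref{eq:cs}, this yields $\|K_T\psi\|\le2n\sqrt{8D/\kappa}\,\|\psi\|\le8nd^{-1/2}\|\psi\|$.
\end{proof}

We now treat (d) and (e) together. For (d), let $\X=\M^\top\M$ and $\hat X=\hat M^\top\hat M$. For (e), let $\X=\W$ and $\hat X=\hat W$. In both cases the blocks $X_p$ are symmetric, and $\hat X=\bigotimes_p\hat X_p$ is symmetric. Each $\hat X_p$ is the product of the lifts of matrices whose product is $X_p$. Lemma~\ref{lem:conc} will be applied conditionally on the weights.

Fix integers $m,d\ge1$ and $R\ge d$. Let $\lambda$ be an eigenvalue of $B=\E\hat X$ on the mean-zero functions. Its eigenspace is invariant under $\prod_p\mathfrak S_{D_p}$. By (F3), it contains an irreducible representation, which has one level for each $p$.

\emph{Case 1: all levels are at most $d$.} By (F2), there is a nonzero mean-zero eigenfunction that depends only on $(a_p(1),\dots,a_p(d))_p$. Since $R\ge d$, we can identify it with a function $g$ on $\prod_p\mc V_p^d$. Let
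\[
\Gamma=\E\textstyle\bigotimes_pX_p^{\otimes d}.
\]
Under $K_S(a,\cdot)$, the law of $(b(1),\dots,b(d))$ is within total variation distance $d^2/R$ of the product of rows $a(1),\dots,a(d)$ of $S$, by comparing sampling with and without replacement. This product is within $\ell_1$ distance $d\sqrt{N_p}\|S-X_p\|_F$ of the product of the same rows of $X_p$. By Lemma~\ref{lem:conc}, $\|\Gamma g-\lambda g\|_\infty=\mc O(R^{-1/2})\|g\|_\infty$.

Similarly, for uniform $a$, the law of $(a(1),\dots,a(d))$ is within $d^2/R$ of uniform. Hence $\|Jg\|_\infty=\mc O(R^{-1})\|g\|_\infty$. The matrix $\Gamma-J$ is symmetric and its size does not depend on $R$. It follows that
\begin{equation}\label{eq:low}
\operatorname{dist}\big(\lambda,\operatorname{spec}(\Gamma-J)\big)\le c_dR^{-1/2},
\end{equation}
where $c_d$ depends only on $d$ and $(N_p)_p$.

Split each factor $\R^{\mc V_p}$ into constants and mean-zero vectors, and let $X_p^\perp$ be the restriction of $X_p$ to the latter. Then $\Gamma-J$ is block diagonal. One block is zero, and the others have the form $\E[X_{p_1}^\perp\otimes\dots\otimes X_{p_r}^\perp]$ with $r\ge1$.

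In (d), $0\preceq X_p^\perp\preceq I$, so each block is at most $\E X_{p_1}^\perp\otimes I\preceq\rho I$, where $\rho=\sigma(\E\X)$. Hence $\lambda\le\rho+c_dR^{-1/2}$. In (e), the eigenvalues of the blocks are products of numbers in $[\lambda_{\min}(\W),1]\subseteq[-1,1]$. Hence $\lambda\ge\min\{\lambda_{\min}(\W),0\}-c_dR^{-1/2}$.

\emph{Case 2: the level of some component $p$ exceeds $d$.} By (F1), there is an eigenfunction in the tensor product of a space $\mc E$ as in Lemma~\ref{lem:high} with the functions of the other components. Write $B^m=\E[\hat X^{(1)}\cdots\hat X^{(m)}]$, with independent copies of $\hat X$. Let $S$ be the random type that Lemma~\ref{lem:conc} associates with component $p$ of this product. Doubly stochastic matrices have norm one, so Lemma~\ref{lem:high} and $N_p\le N$ give
\begin{equation}\label{eq:high}
|\lambda|^m\le8Nd^{-1/2}+\Pr\big[\sigma(S)^2>\tfrac1{2N}\big].
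\end{equation}

In (d), every mean-zero $z$ satisfies $\E\|X_pz\|^2\le\E\langle z,X_pz\rangle\le\rho\|z\|^2$. By independence, $\E\|X_p^{(1)}\cdots X_p^{(m)}-J\|_F^2\le N\rho^m$. Lemma~\ref{lem:conc} then gives $\E\|S-J\|_F^2\le N\rho^m+2N^2/R$. By Markov's inequality and \eqref{eq:high},
\[
|\lambda|\le(2N^2)^{1/m}\rho+\big(8Nd^{-1/2}+4N^3/R\big)^{1/m}.
\]
Since $\rho\le1$, we can choose $m$, then $d$, then $R$, depending only on $\varepsilon$ and $(N_p)_p$, so that $\lambda\le\rho+\varepsilon$ in both cases. (Throughout, $N$ may be replaced by $\max_pN_p$.) This is the upper bound in \eqref{eq:mix}. The lower bound holds because $\U$ is a multiple of an isometry and, by the proof of (a), intertwines the weights and the projections of the two instances.

In (e), choose $m$ with $\sigma(\W)^{2m}\le\frac1{8N}$. The event in \eqref{eq:high} then implies $\|S-W_p^m\|_F^2>\frac1{8N}$, which has probability at most $16N^3/R$ by Lemma~\ref{lem:conc}. Choosing $d$ and then $R$ large gives $|\lambda|\le\varepsilon$ in Case~2 and $c_dR^{-1/2}\le\varepsilon$ in Case~1. This proves (e). \bsq

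\subsection{Proof of Proposition~\ref{prop:size}}
Choose disjoint open intervals $I_1,\dots,I_N\subset(0,\frac12)$ and points $t_j\in I_j$. Let $\gamma=2N^N$ and $\pi_j(t)=(1-(t-t_j)^2/4)^r$. On $[-1,1]$ we have $0\le\pi_j\le1$, and $\pi_j(t_j)=1$. Take $r$ so large that $\pi_j\le\frac1{2\gamma}$ on $[-1,1]\setminus I_j$ for all $j$. Define
\[
\mathsf F_j(\bs v)=\pi_j(\W)\big(\nabla\f(\bs v)-\nabla\f(\bs0)-\bs v\big).
\]
By the curvature bounds, $\|\mathsf F_j(\bs v)\|\le\|\pi_j(\W)\|\|\bs v\|$.

The algorithm iterates $\bs v^{k+1}=\gamma\,\mathsf F_N\circ\dots\circ\mathsf F_1(\bs v^k)$ from an input $\bs v^0$. In parallel, it runs \eqref{eq:acc} from $\bs0$, with the parameters of Corollary~\ref{cor:acc}(ii) for $\mu=1$, $L=2$, $Q=1$ and $\sigma=\frac12$. It outputs $\bs x^k+\bs v^k$. By that corollary, $\bs x^k$ converges to the solution on all the instances considered.

In a standard instance with at most $N$ agents, $\W$ has at most $N-1$ distinct eigenvalues other than $1$. Some $I_j$ contains none of them, so $\|\pi_j(\W)\|\le\frac1{2\gamma}$. Hence $\|\bs v^{k+1}\|\le\frac12\|\bs v^k\|$, and the output converges.

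Now take two agents that both keep $N$ scalar components, with $f_1(y)=f_2(y)=\frac12y^\top(I+J)y$ and
\[
W_p=\frac12\begin{bmatrix}1+t_p&1-t_p\\1-t_p&1+t_p\end{bmatrix}.
\]
If the agents hold $v$ and $-v$, then $\mathsf F_j$ preserves this form and replaces $v$ with $\diag((\pi_j(t_p))_p)Jv$. This keeps $v$ nonnegative and multiplies $\one^\top v$ by at least $1/N$. Starting from $v=\one$, the sum at least doubles at each iteration, so the output is unbounded. \bsq

\subsection{Proof of Theorem~\ref{th:dir}}
Fix $p$ and let $n=N_p$. Any $NQ$ consecutive rounds contain $N-1$ full blocks of $Q$ rounds. Because of the self-loops, the set of agents reached from a given agent grows in every block, until it equals $\mc V_p$. So the product over $NQ$ rounds has all entries at least $\eta=\nu^{NQ}$.

Write the product over $\ell NQ$ rounds as $\Phi_1\cdots\Phi_\ell$, with factors of this kind. A row of $\Phi_1$ has entries in $[\eta,1]$. Each multiplication on the right replaces these entries by convex combinations with weights at least $\eta$. This keeps them at least $\eta$ and multiplies their range by at most $1-\eta$. The left-hand side of \eqref{eq:H} is thus at most $(1-\eta)^{\ell-1}/(n\eta)$, and a finite mixing time exists.

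The matrix of \eqref{eq:emul} is $W=\Psi+\Phi'(I-\Psi)$, where $\Psi=\diag(\Phi\one)^{-1}\Phi$. From $\Psi\one=\one$ we get $W\one=\one$, and from $\one^\top\Phi'=\one^\top$ we get $\one^\top W=\one^\top$.

Write $\Psi=J+E$ and $\Phi'=\diag(\Phi'\one)(J+E')$. By \eqref{eq:H}, the entries of $E$ and $E'$ are at most $\frac1{8n^2}$ in absolute value. Since $E'\one=0$,
\[
W-J=E+\diag(\Phi'\one)\big(E'-(J+E')E\big).
\]
The matrix $J+E'$ is nonnegative with unit row sums, and the entries of $\Phi'\one$ are at most $n$. Therefore $|W_{ij}-\frac1n|\le\frac1{8n^2}+\frac1{4n}\le\frac3{8n}$. So $W$ has positive entries, and $\sigma(W)\le\|W-J\|_F\le\frac38$. \bsq

\end{document}
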